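# Sharp Concentration Limits for AdaHedge Weights in Online Kernel Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

HACK GPs weight $M$ Gaussian process (GP) experts by AdaHedge, and their guarantees are driven by the residual weight $\rho_t$ that is not placed on the best kernel. For losses in $[0,1]$ with a conditional gap $\Delta$, the existing analysis gives decay of order $e^{-c\sqrt t}$. We determine how far this can be improved.

Under the same assumption, we find the worst-case time to reach $\rho_t\le\varepsilon$ with probability $1-\delta$, up to an absolute constant, for every $M$ and all small $\Delta,\varepsilon,\delta$. We show that the worst-case expectation of $\rho_t$ is $\exp(-(\Gamma+o(1))t^{2/3})$ and compute $\Gamma$. Already for two experts, no non-increasing learning rate with anytime $O(\sqrt t)$ regret improves the exponent $2/3$.

For i.i.d. losses with exactly two tied, non-identical best experts, we show that the weights converge in law to a limit depending only on $M$. In this limit, a tied expert has weight below $\varepsilon$ with probability asymptotic to $c_M/\ln(1/\varepsilon)$, with $c_M$ explicit. Both the $t^{2/3}$ law and the tie law occur with two GP experts under HACK's likelihood loss.

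## 1. Introduction

Bayesian optimization, level set estimation and active learning commonly choose their queries from a GP surrogate, whose kernel is seldom known in advance. Aravindan et al. [1] propose HACK, which scores a finite set of kernels on each new observation and reweights them by AdaHedge [2]. It then either mixes the experts' predictions (HACK-MoG) or samples one expert (HACK-Cat).

The analysis in [1] rests on the concentration of these weights. If one kernel has a conditional loss advantage $\Delta$, their Lemma 4.3 gives it weight $1-\varepsilon$ with probability $1-\delta$ after
$$O\!\left(\frac1{\Delta^2}\Big[\ln\frac M\delta+\frac{\ln^2(M/\varepsilon)}{\ln M}\Big]\right)$$
rounds. The residual weight then enters their acquisition and regret bounds. For kernels of similar quality, they argue from an experiment that the weight stays shared. We ask how much faster concentration can be in the first regime, and how evenly the weight is shared in the second.

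Both answers depend on the fact that AdaHedge lowers its learning rate appreciably only while experts are close. Under a gap, a rare long tie at the start slows all later concentration. Without a gap, a chance lead almost freezes the learning rate, and the leader's log-odds then grow in proportion to its lead.

Earlier analyses of these algorithms concern regret. Van Erven et al. [3] showed that a doubling version of AdaHedge lowers its rate boundedly often under a gap, with high probability. De Rooij et al. [2] describe the feedback between a small rate and slow concentration. Gaillard et al. [4] obtain constant stochastic regret from second-order bounds. Closest to our separated regime, Mourtada and Gaïffas [5] prove the optimal pseudo-regret $\Theta(\ln M/\Delta)$ for Hedge with a decreasing rate. They also give a high-probability regret bound that covers AdaHedge and contains the term $\sqrt{\ln M\ln(1/\delta)}/\Delta$. Our upper bounds refine the two-phase argument of [3, 5] so as to retain the leading constant.

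Alternating losses, which we use for one lower bound, are a standard adversary for multiplicative weights [2, 6]. For ties, Bilodeau et al. [7] study regret with several best experts, and Kuang and Wager [8] use diffusion limits to exhibit unstable beliefs in Thompson sampling. We know of no earlier matching lower bound or limit law for the AdaHedge weights.

### Contributions:

- Under the gap assumption of [1], we show that the burn-in time is at most a constant times
$$\frac1{\Delta^2}\Big[\ln\frac M\delta+\sqrt{\frac{\ln(M/\delta)}{\ln M}}\,\ln\frac1\varepsilon\Big],$$
with a matching lower bound for every $M$ and all small $\Delta,\varepsilon,\delta$ (Theorem 4.1).
- We obtain the exact $t^{2/3}$ rate of $\mathbb E\rho_t$, which is the probability that HACK-Cat samples a suboptimal kernel. We do so in the worst case for every $M$, and for every two-expert i.i.d. law with a gap under which each expert sometimes wins (Theorem 4.2).
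- For two-expert exponential weights with non-increasing rates, we show that anytime regret $O(t^\alpha)$, $1/2\le\alpha<1$, permits the exponent $1/(2-\alpha)$ and no larger one (Theorem 4.3).
- For i.i.d. losses with exactly two tied, non-identical best experts, we prove a universal limit law and compute its tail (Theorem 5.1).

Like the concentration lemmas of [1], these results are stated for generic expert losses. They concern the weights, and are not lower bounds on optimization regret.

## 2. Background

### 2.1 Gaussian Process Experts

At round $t$, HACK queries $x_t$ and observes $y_t$. Expert $m$ has a Gaussian predictive density $p_{t,m}$ and raw loss $\tilde\ell_m^{(t)}=-\ln p_{t,m}(y_t\mid x_t)$. For a fixed $C_0>0$, the likelihood loss of [1] is
$$\ell_m^{(t)}=\min\Big\{1,\ \big(\tilde\ell_m^{(t)}-\min_j\tilde\ell_j^{(t)}\big)/C_0\Big\}.$$
It is used alone for active learning and may be combined with a Brier score for the other tasks. Our GP examples use it alone, with fixed hyperparameters.

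### 2.2 AdaHedge Algorithm

Let $M\ge2$, $\Lambda=\ln M$ and $L_m^{(t)}=\sum_{s\le t}\ell_m^{(s)}$. Exponential weights at *temperature* $\lambda_t$, the reciprocal of the learning rate, are
$$w_m^{(t+1)}\propto\exp(-L_m^{(t)}/\lambda_t).$$
The learner's loss and the mixability gap are
$$h_t=\sum_m w_m^{(t)}\ell_m^{(t)},\qquad d_t=h_t+\lambda_{t-1}\ln\sum_m w_m^{(t)}e^{-\ell_m^{(t)}/\lambda_{t-1}}.$$
Temperature zero is understood as a limit. AdaHedge sets $\lambda_t=\Lambda^{-1}\sum_{s\le t}d_s$. Unless stated otherwise, the weights are those of AdaHedge.

Write $R_t=\sum_{s\le t}h_s-\min_mL_m^{(t)}$ for the regret. Let $v_t$ be the variance of $\ell^{(t)}$ under $w^{(t)}$, let $V_t=\sum_{s\le t}v_s$, and let $r_t=\max_m\ell_m^{(t)}-\min_m\ell^{(t)}_m$.

We use the following consequences of [2, Lemmas 1–5]. Always $0\le d_t\le r_t$ and $v_t\le r_t^2/4$. For any nondecreasing temperature,
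$$R_t\le\Lambda\lambda_t+\sum_{s\le t}d_s,\qquad\text{so that } R_t\le2\Lambda\lambda_t\text{ for AdaHedge.}\tag{1}$$
For AdaHedge with losses in $[0,1]$,
$$\lambda_t^2\le V_t/\Lambda+3\lambda_t,\qquad\text{so that }\lambda_t\le\sqrt{t/(4\Lambda)}+3.\tag{2}$$
The AdaHedge weights are invariant under rescaling of the losses and under a common shift in each round. For real-valued losses, the first inequality in (2) therefore holds with $3\max_{s\le t}r_s$ in place of $3$.

## 3. Theoretical Analysis

We begin with two pathwise estimates. Take expert 1 as the reference and put
$$\rho_t=1-w_1^{(t+1)},\qquad S_{m,t}=L_m^{(t)}-L_1^{(t)},\qquad X_t=\ell_2^{(t)}-\ell_1^{(t)},\qquad S_t=S_{2,t}.$$
The definition of the weights gives
$$\tfrac12e^{-\max(S_t,0)/\lambda_t}\le\rho_t\le\sum_{m\ne1}e^{-S_{m,t}/\lambda_t}.\tag{3}$$
Below, $c$ and $C$ are positive constants, independent of $t$, whose values may change.

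**Lemma 3.1.** *Let $\eta=1/\lambda_{t-1}<\infty$. For any temperature rule, $e^{-\eta r_t}v_t\le2d_t/\eta\le e^{\eta r_t}v_t$. For AdaHedge,*
$$e^{-\eta r_t}v_t\le\Lambda(\lambda_t^2-\lambda_{t-1}^2)\le e^{2\eta r_t}v_t.$$

*Proof.* Let $\psi(u)=\ln\sum_mw_m^{(t)}e^{-u(\ell_m^{(t)}-h_t)}$. Then $\psi(0)=\psi'(0)=0$ and $\psi(\eta)=\eta d_t$. For $0\le u\le\eta$, $\psi''(u)$ is the variance of the loss under weights within a factor $e^{\pm\eta r_t}$ of $w^{(t)}$. A variance is a minimal mean square, so $\psi''(u)$ is within the same factor of $v_t$. Integrating twice gives the first claim. The second follows from
$$\Lambda(\lambda_t^2-\lambda_{t-1}^2)=\frac{2d_t}{\eta}\Big(1+\frac{\eta d_t}{2\Lambda}\Big)$$
and $d_t\le r_t$. ∎

Thus the squared temperature accumulates the loss variance. The next lemma bounds the total that can accumulate.

**Lemma 3.2.** *Let the losses lie in $[0,1]$ and let the temperature be nondecreasing. Suppose $q_t\in[0,1]$ satisfies $v_t\le q_t\min\{1/4,\rho_{t-1}\}$ for all $t$. For $\kappa,\gamma>0$, define*
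$$Q_t=\sum_{s\le t}q_s,\qquad Y=\max_{m\ne1}\sup_{t\ge0}\,(\kappa Q_t-\gamma S_{m,t}).$$
*If $\lambda_t>0$, then $V_t\le\frac14+\frac Y{4\kappa}+\frac{2\gamma\Lambda}{\kappa}\lambda_t$. For AdaHedge,*
$$\lambda_\infty:=\sup_t\lambda_t\le\sqrt{\frac{Y}{4\kappa\Lambda}}+\frac{2\gamma}\kappa+4.$$

*Proof.* We may assume $Y<\infty$. Put $x_0=(Y+\gamma\Lambda\lambda_t)/\kappa$ and
$$F(x)=\min\{1/4,\ e^{-\kappa(x-x_0)/(\gamma\lambda_t)}\}.$$
If $s\le t$ and $Q_s\ge x_0$, then $S_{m,s}\ge\Lambda\lambda_t+\kappa(Q_s-x_0)/\gamma$ for every $m\ne1$. By (3), $\min\{1/4,\rho_s\}\le F(Q_s)$, and this is trivial when $Q_s<x_0$. Since $F$ is nonincreasing and $q_s\le1$,
$$V_t\le\sum_{s\le t}q_sF(Q_{s-1})\le\int_{-1}^\infty F\le\frac{1+x_0}4+\frac{\gamma\lambda_t}\kappa.$$
As $\Lambda/4+1\le2\Lambda$, the first claim follows. Inserting it in (2) gives
$$\lambda_t^2\le\frac{1+Y/\kappa}{4\Lambda}+\Big(\frac{2\gamma}\kappa+3\Big)\lambda_t,$$
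which yields the second. ∎

The choice $q_t=1$ is always allowed, because $v_t\le\sum_mw_m^{(t)}(\ell_m^{(t)}-\ell_1^{(t)})^2\le\rho_{t-1}$. For $M=2$ we may take $q_t=X_t^2$. If
$$\mathbb E\big[e^{\kappa q_t-\gamma(\ell_m^{(t)}-\ell_1^{(t)})}\mid\mathcal F_{t-1}\big]\le1\quad\text{for all } t \text{ and } m\neq1,$$
then Ville's maximal inequality and a union bound give
$$\mathbb P(Y\ge y)\le Me^{-y}.\tag{4}$$

## 4. Separated Kernels

### 4.1 Loss Model

We adopt the hypothesis of [1, Lemma 4.3].

**Assumption 1.** The losses lie in $[0,1]$ and are adapted to a filtration $(\mathcal F_t)$. For some $\Delta\in(0,1)$, we have $\mathbb E[\ell_m^{(t)}-\ell_1^{(t)}\mid\mathcal F_{t-1}]\ge\Delta$ for all $t$ and $m\ne1$.

One instance will be extremal. In the *coin example*, rounds are independent, and $(\ell_1^{(t)},\ell_2^{(t)})$ equals $(0,1)$ with probability $(1+\Delta)/2$ and $(1,0)$ otherwise. All other experts have loss 1.

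### 4.2 Theoretical Analysis

We first settle the burn-in time.

**Theorem 4.1.** *For $\varepsilon,\delta\in(0,1)$, let $y=\ln(M/\delta)$ and*
$$\bar T=\Delta^{-2}\big(y+\sqrt{y/\Lambda}\,\ln(1/\varepsilon)\big).$$

*(i) Under Assumption 1, with probability at least $1-\delta$, $\rho_t\le\varepsilon$ for all $t\ge20\bar T$.*

*(ii) There is an absolute $c_0>0$ such that the following holds for all $M\ge2$ and $\Delta,\varepsilon,\delta\le c_0$. If the losses are independent Bernoulli variables, with mean $\frac12-\Delta$ for expert 1 and $\frac12$ for the others, then $\mathbb P(\rho_t>\varepsilon)>\delta$ for every $t\le c_0\bar T$.*

*Proof of (i).* By Hoeffding's lemma, (4) holds with $q_t=1$, $\gamma=\Delta$ and $\kappa=\Delta^2/2$. On $\{Y<y\}$ we have $S_{m,t}\ge\Delta t/2-y/\Delta$, and Lemma 3.2 gives $\lambda_\infty\le9\sqrt{y/\Lambda}/\Delta$. Hence, for all $t\ge2y/\Delta^2$,
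$$\rho_t\le M\exp\Big(-\frac{\Delta^2t/2-y}{9\sqrt{y/\Lambda}}\Big).\tag{5}$$
Since $\sqrt{y\Lambda}\le y$, the right side is at most $\varepsilon$ for $t\ge20\bar T$. ∎

Part (ii) is proved in Appendix A.1. At a fixed confidence level, (5) decays exponentially, and it can replace the $e^{-c\sqrt t}$ residuals used in [1, Corollary 5.4]. Its rate worsens as $\delta$ decreases, and part (ii) shows that this is unavoidable. Averaging over all outcomes produces a different exponent.

**Theorem 4.2.** *Write $\Gamma(\kappa)=3(\kappa\Delta^2\ln M)^{1/3}$.*

*(i) Fix $M\ge2$ and $\Delta\in(0,1)$, and let $I=-\frac12\ln(1-\Delta^2)$. With the supremum over all processes satisfying Assumption 1,*
$$\lim_{t\to\infty}-t^{-2/3}\ln\sup\mathbb E\rho_t=\Gamma(I).$$
*The coin example attains this limit.*

*(ii) Let $M=2$ and let the loss vectors be i.i.d. in $[0,1]^2$, with $\mathbb EX_1=\Delta>0$ and $\mathbb P(X_1<0)>0$. There is a unique $\kappa>0$ with $\min_{\gamma\in\mathbb R}\mathbb Ee^{\kappa X_1^2-\gamma X_1}=1$, and*
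$$\lim_{t\to\infty}-t^{-2/3}\ln\mathbb E\rho_t=\Gamma(\kappa).$$

The proof is in Appendix A.2. The exponent balances two effects. An initial near-tie of length $n$ has probability $e^{-\Theta(n)}$. It raises the temperature to order $\sqrt n$, leaving residual weight $e^{-\Theta(t/\sqrt n)}$ at time $t$. The product is largest when $n$ has order $t^{2/3}$.

The next result shows that retuning the learning rate does not remove this effect.

**Theorem 4.3.** *Fix $\alpha\in[1/2,1)$ and $\Delta\in(0,1)$.*

*(i) Let $M=2$. Consider any nondecreasing temperature, chosen as a function of past losses, for which $R_t\le At^\alpha$ for some $A$, all $t$ and all loss sequences in $[0,1]^2$. In the coin example, $\mathbb E\rho_t\ge\exp(-Ct^{1/(2-\alpha)})$ for all large $t$.*

*(ii) For every $M$, the rule $\lambda_t=(1+V_t)^{1-\alpha}$ has regret $O(t^\alpha)$ on losses in $[0,1]$. Under Assumption 1, it satisfies $\mathbb E\rho_t\le\exp(-ct^{1/(2-\alpha)})$ for all large $t$.*

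*Proof.* (i) With probability $((1-\Delta^2)/4)^n$, the first $2n$ differences are $+1,-1,\dots,+1,-1$. Each expert then loses $n$. The learner loses $\frac12$ in odd rounds and $\frac12+\frac12\tanh(1/(2\lambda_{s-1}))$ in each even round $s$. Thus
$$\tfrac n2\tanh\big(1/(2\lambda_{2n})\big)\le A(2n)^\alpha,$$
so $\lambda_{2n}\ge cn^{1-\alpha}$ for large $n$. As $S_t\le t$, (3) gives $\mathbb E\rho_t\ge\frac12\exp(-Cn-Ctn^{\alpha-1})$ for $t\ge2n$. Take $n=\lfloor t^{1/(2-\alpha)}\rfloor$.

(ii) Since $\lambda_s\ge1$, Lemma 3.1 gives
$$\sum_{s\le t}d_s\le\frac e2\sum_{s\le t}v_s(1+V_{s-1})^{\alpha-1}=O(t^\alpha),$$
and (1) bounds the regret. Take $Y$ as in the proof of Theorem 4.1(i). Lemma 3.2 gives $V_t\le C(1+Y)+C(1+V_t)^{1-\alpha}$, so $\lambda_t\le C(1+Y)^{1-\alpha}$. On $\{Y<t^{1/(2-\alpha)}\}$ we also have $S_{m,t}\ge\Delta t/4$ for large $t$. Now apply (3) on this event and (4) to its complement. ∎

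*Remark.* Randomness of the losses is essential to Theorem 4.2. If $\ell_m^{(t)}-\ell_1^{(t)}\ge\Delta$ in every round, then $V_t\le R_t$. By (1) and (2), $\lambda_t\le5$, so $\rho_t\le Me^{-\Delta t/5}$.

The restriction to exponential weights is essential to Theorem 4.3. One may discard the AdaHedge weights below $1/(Mt^2)$ and renormalize before playing. This adds $O(1)$ regret and, by (2), (3) and Azuma's inequality, makes the expected residual weight exponentially small.

### 4.3 Example

Let $f\sim\mathcal{GP}(0,k)$, observed with Gaussian noise of variance $\sigma_n^2>0$. Expert 1 uses this model. Expert 2 multiplies both the kernel and the noise variance by $a\in(1,e^{2C_0}]$. The two predictive means agree, and the variances have ratio $a$.

Under any query rule, the standardized prediction errors $\xi_t$ of expert 1 are i.i.d. $\mathcal N(0,1)$, because each has this law given the past. The likelihood loss gives
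$$X_t=\operatorname{clip}_{[-1,1]}\Big(\frac{\ln a-(1-1/a)\xi_t^2}{2C_0}\Big).\tag{6}$$
Only the lower clipping can act, so $\mathbb EX_t\ge(\ln a-1+1/a)/(2C_0)>0$. Also $\mathbb P(X_t<0)>0$. Theorem 4.2(ii) therefore gives the exact rate for both HACK variants, whatever the kernel $k$ and the acquisition function.

## 5. Tied Kernels

### 5.1 Loss Model

**Assumption 2.** The loss vectors are i.i.d. in $\mathbb R^M$ with finite second moments. Experts 1 and 2 have equal mean loss, every other expert has a strictly larger mean, and $\operatorname{Var}X_1>0$.

### 5.2 Theoretical Analysis

Let $H(w)=-w\ln w-(1-w)\ln(1-w)$ and
$$J_M=\int_0^1e^{H(w)/\ln M}\,dw.$$

**Theorem 5.1.** *Under Assumption 2, $(w_1^{(t)},w_2^{(t)})$ converges in distribution to $(W,1-W)$. The law of $W\in(0,1)$ is symmetric about $1/2$ and depends only on $M$. As $\varepsilon\downarrow0$,*
$$\mathbb P(W\le\varepsilon)\sim\frac{\ln M}{J_M\,\ln(1/\varepsilon)}.$$

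The proof is in Appendix A.3. For $M=2$, the constant $\ln2/J_2$ is about $0.33$.

The limiting log-odds thus have no first moment. By contrast, a deterministic learning rate proportional to $t^{-1/2}$ gives Gaussian limiting log-odds, by the central limit theorem. The corresponding probability is then $\exp(-\Theta(\ln^2(1/\varepsilon)))$. The mean AdaHedge weight of each tied expert tends to $1/2$, so weights averaged over runs do not reveal the heavy tail.

### 5.3 Example

Keep the experts of Section 4.3, but multiply the true kernel and noise variance by $a_0$. This replaces $\xi_t^2$ in (6) by $a_0\xi_t^2$. The mean of $X_t$ is continuous in $a_0$, is positive at $a_0=1$, and tends to $-1$ as $a_0\to\infty$. Some $a_0$ therefore gives an exact tie, and Theorem 5.1 applies.

The tail also affects a correctly specified expert. Return to $a_0=1$ and let $a\downarrow1$. After multiplication by $2C_0/(1-1/a)$, the differences (6) tend to $1-\xi_t^2$, which has mean zero and finite positive variance. The weights are scale invariant, and are continuous in $(X_1,\dots,X_t)$ where $X_1\ne0$. Consequently,
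$$\liminf_{t\to\infty}\,\liminf_{a\downarrow1}\,\mathbb P(w_1^{(t)}<\varepsilon)\ge\mathbb P(W<\varepsilon)\sim\frac{\ln2}{J_2\ln(1/\varepsilon)}.$$
Under Bayesian model averaging [9] with a uniform prior, Ville's inequality bounds the probability that the true model *ever* has weight below $\varepsilon$ by $\varepsilon/(1-\varepsilon)$. The two kernels are close in this limit, so little predictive accuracy is lost. However, a tiny HACK weight cannot be read as strong evidence against a kernel.

## 6. Conclusion

Under a conditional loss gap, the $e^{-c\sqrt t}$ bound behind HACK improves to exponential decay at fixed confidence, and to $e^{-\Theta(t^{2/3})}$ in worst-case expectation. Our lower bounds match both improvements. With two tied best experts and i.i.d. losses, extreme weights have a limiting probability that vanishes only logarithmically. We have not determined the distribution-dependent constant of Theorem 4.2(ii) for $M>2$, or the tail when three or more experts are tied.

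## References

[1] K. Aravindan, M. T. Sriram, G. Dasarathy, T. Bodas. Online adaptive kernel mixing for Gaussian process decision making. arXiv, 2026.

[2] S. de Rooij, T. van Erven, P. Grünwald, W. Koolen. Follow the leader if you can, hedge if you must. *JMLR* 15, 2014. arXiv:1301.0534.

[3] T. van Erven, P. Grünwald, W. Koolen, S. de Rooij. Adaptive Hedge. *NIPS*, 2011.

[4] P. Gaillard, G. Stoltz, T. van Erven. A second-order bound with excess losses. *COLT*, 2014.

[5] J. Mourtada, S. Gaïffas. On the optimality of the Hedge algorithm in the stochastic regime. *JMLR* 20, 2019.

[6] N. Gravin, Y. Peres, B. Sivan. Tight lower bounds for multiplicative weights algorithmic families. arXiv:1607.02834.

[7] B. Bilodeau, J. Negrea, D. M. Roy. Relaxing the i.i.d. assumption: adaptively minimax optimal regret via root-entropic regularization. arXiv:2007.06552.

[8] X. Kuang, S. Wager. Weak signal asymptotics for sequentially randomized experiments. *Management Science*, 2024.

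[9] Q. Lu, K. D. Polyzos, B. Li, G. B. Giannakis. Surrogate modeling for Bayesian optimization beyond a single Gaussian process. *IEEE TPAMI*, 2023.

[10] F. Orabona, D. Pál. Optimal non-asymptotic lower bound on the minimax regret of learning with expert advice. arXiv, 2015.

[11] D. Revuz, M. Yor. *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, 1999.

## Appendix A. Proofs

### A.1 Theorem 4.1(ii)

All constants here are absolute and do not depend on $c_0$, which is taken small enough. Let $\mathbb P_0$ be the law under which all losses are fair coins. The per-round Kullback–Leibler divergence between $\mathbb P$ and $\mathbb P_0$ is at most $4\Delta^2$ in either direction. We suppose that $\mathbb P(\rho_t>\varepsilon)\le\delta$ and show that $t\ge c\bar T$.

**Step 1: identification.** The event $\{\rho_t<1/2\}$ has $\mathbb P$-probability at least $1-\delta$. By symmetry, it has $\mathbb P_0$-probability at most $1/M$. Writing $\mathrm{kl}$ for binary divergence, data processing gives
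$$4\Delta^2t\ge\mathrm{kl}(1-\delta,1/M)\ge\Lambda/2,\qquad4\Delta^2t\ge\mathrm{kl}(1/2,\delta)\ge\tfrac14\ln(1/\delta).$$
Hence $t\ge y/(24\Delta^2)$.

**Step 2: a high temperature.** We use the standard lower bound for maxima of independent simple random walks (see [10]; bounded $M$ reduces to $M=2$). There is an absolute $c_1>0$ with
$$\mathbb E_0\min_mL_m^{(n)}\le n/2-c_1\sqrt{n\Lambda}\qquad\text{for }n\ge11\Lambda.$$
Thus $\mathbb E_0R_n\ge c_1\sqrt{n\Lambda}$. Under $\mathbb P$, the minimum is stochastically smaller and the learner's mean loss per round is at least $\frac12-\Delta$. So $\mathbb ER_n\ge\frac{c_1}2\sqrt{n\Lambda}$ whenever $\Delta^2n\le c_1^2\Lambda/4$.

In either case, (1) shows that $\lambda_n$ has mean at least $\frac{c_1}4\sqrt{n/\Lambda}$, while (2) gives $\lambda_n\le2\sqrt{n/\Lambda}$. Therefore
$$G=\big\{\lambda_n\ge\tfrac{c_1}8\sqrt{n/\Lambda}\big\}$$
has probability at least $p=c_1/16$ under $\mathbb P_0$, and also under $\mathbb P$ if $\Delta^2n\le c_1^2\Lambda/4$.

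Take $n=\lfloor c_2y/\Delta^2\rfloor$ with $c_2=\min\{1/24,\,c_1^2/8,\,p/16\}$. Then $11\Lambda\le n\le t$. If $y\le2\Lambda$, we obtain $\mathbb P(G)\ge p\ge3\delta$ directly. Otherwise $y\le2\ln(1/\delta)$, and data processing gives
$$p\ln\frac1{\mathbb P(G)}\le4\Delta^2n+\ln2\le\frac p2\ln\frac1\delta+\ln2.$$
So $\mathbb P(G)\ge2^{-1/p}\sqrt\delta\ge3\delta$ in this case too.

**Step 3: slow concentration.** By Hoeffding's inequality and Step 1, $S_t\le\Delta t+\sqrt{2ty}\le8\Delta t$ with probability at least $1-\delta$. Since $\lambda_t\ge\lambda_n$, (3) shows that with probability at least $2\delta$,
$$\rho_t\ge\tfrac12\exp\big(-C\Delta^2t\sqrt{\Lambda/y}\big).$$
The right side must therefore be at most $\varepsilon$. Together with Step 1, this gives $t\ge c\bar T$. Choose $c_0<c$. ∎

### A.2 Theorem 4.2

**The constants.** In case (ii), $X=X_1$ takes both signs, so $\Phi(\kappa)=\min_\gamma\mathbb Ee^{\kappa X^2-\gamma X}$ is attained. The function $\Phi$ is continuous and strictly increasing, satisfies $\Phi(0)<1$, and tends to infinity. This defines $\kappa$. Let $\gamma$ be the corresponding minimizer. Jensen's inequality gives $\gamma\Delta\ge\kappa\,\mathbb EX^2>0$, so (4) holds with $q_t=X_t^2$.

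In case (i), take $q_t=1$, $\kappa=I$ and $\gamma=\operatorname{artanh}\Delta$. For $|x|\le1$, convexity gives $e^{-\gamma x}\le\cosh\gamma-x\sinh\gamma$. Since $\cosh\gamma-\Delta\sinh\gamma=e^{-I}$, (4) holds for every process satisfying Assumption 1. These are also the constants that case (ii) assigns to $X$ in the coin example.

We will use the identity
$$\min_{x>0}\big(x+2\Delta t\sqrt{\kappa\Lambda/x}\big)=\Gamma(\kappa)\,t^{2/3}.\tag{7}$$

**Upper bound.** Fix $\iota\in(0,1)$. By Azuma's inequality, $\min_{m\ne1}S_{m,t}\ge(1-\iota)\Delta t$ outside an event of probability $O(e^{-ct})$. Split the remaining event according to $Y\in[j-1,j)$ for $1\le j\le t$, or $Y\ge t$. Lemma 3.2, (3) and (4) give
$$\mathbb E\rho_t\le eM^2\sum_{j=1}^t\exp\Big(-j-\frac{(1-\iota)\Delta t}{\sqrt{j/(4\kappa\Lambda)}+C}\Big)+O(e^{-ct}).$$
Terms with $j\le\sqrt t$ are at most $e^{-ct^{3/4}}$. In the other terms, $C$ is negligible relative to the square root. By (7),
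$$\mathbb E\rho_t\le\exp\big(-((1-\iota)^{2/3}\Gamma(\kappa)-o(1))t^{2/3}\big).$$
In case (i) this is uniform over processes. Let $\iota\downarrow0$.

**Lower bound.** We treat case (ii) and the coin example together. In both, $Q_n=\sum_{j\le n}X_j^2$. Let $\tilde{\mathbb P}$ tilt each round by the density $e^{\kappa X^2-\gamma X}$. By optimality of $\gamma$, $\tilde{\mathbb E}X=0$. Put $\sigma^2=\tilde{\mathbb E}X^2>0$. For $0<\iota<\sigma^2$, define
$$E_n=\Big\{|X_1|\ge\sigma,\quad\max_{j\le n}|S_j|\le b,\quad|Q_n/n-\sigma^2|\le\iota\Big\}.$$

By Donsker's theorem, there is $p>0$ with the following property for all large integers $b$. From any point of $[-b/2,b/2]$, the tilted walk stays in $[-b,b]$ for $b^2$ steps and ends in $[-b/2,b/2]$ with probability at least $p$. The first two conditions in $E_n$ therefore have $\tilde{\mathbb P}$-probability at least $cp^{\lceil n/b^2\rceil}$. The third fails with probability at most $2e^{-2\iota^2n}$.

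Fix $b$ so large that $b^{-2}\ln(1/p)<\iota^2$. Then $\tilde{\mathbb P}(E_n)\ge e^{-\iota n}$ for large $n$, and
$$\mathbb P(E_n)=\tilde{\mathbb E}\big[e^{-\kappa Q_n+\gamma S_n};E_n\big]\ge\exp\big(-n(\kappa\sigma^2+\kappa\iota+\iota)-\gamma b\big).\tag{8}$$

We next bound the temperature on $E_n$. The first round gives $\lambda_1\ge\sigma/(M\Lambda)$. After $j$ rounds, any expert $m\ge3$ trails the leader by at least $j/2$, so by (2) its weight is at most $e^{-c\sqrt j}$. The leader is expert 1 or 2. Hence, for $2\le j\le n$,
$$v_j\ge w_1^{(j)}w_2^{(j)}X_j^2,\qquad w_1^{(j)}w_2^{(j)}\ge M^{-2}e^{-b/\lambda_1}.$$
Lemma 3.1 then gives $\lambda_j^2\ge c(Q_j-1)$, with $c$ independent of $n$ and of the path.

A large $Q_{j-1}$ thus forces both $j$ and $\lambda_{j-1}$ to be large. As $|S_{j-1}|\le b$, both $w_1^{(j)}$ and $w_2^{(j)}$ are then close to $1/2$. So there is a constant $K$ such that $Q_{j-1}\ge K$ implies $e^{-1/\lambda_{j-1}}w_1^{(j)}w_2^{(j)}\ge(1-\iota)/4$. A second use of Lemma 3.1 gives
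$$\lambda_n^2\ge\frac{(1-\iota)(Q_n-K-1)}{4\Lambda}\quad\text{on }E_n.\tag{9}$$

Take $n=\lfloor xt^{2/3}/(\kappa\sigma^2)\rfloor$ for a fixed $x>0$. Given $E_n$, the law of large numbers gives $S_t\le(1+\iota)\Delta t$ with probability at least $1/2$ for large $t$. Combine (3), (8) and (9), and let $\iota\downarrow0$. This yields
$$\limsup_{t\to\infty}-t^{-2/3}\ln\mathbb E\rho_t\le x+2\Delta\sqrt{\kappa\Lambda/x}.$$
Minimizing over $x$ as in (7) completes the proof. ∎

### A.3 Theorem 5.1

Put $g(z)=e^z/(1+e^z)^2$ and $h(z)=H(1/(1+e^z))$. Then $h'(z)=-zg(z)$ and $\int_{\mathbb R}ge^{h/\Lambda}=J_M$. We construct a continuous limit, compute its tail, and then show that the algorithm converges to it.

**Step 1: the continuous model.** For a Brownian motion $B$ and $\bar\lambda_0>0$, let
$$\frac{d}{du}\bar\lambda_u^2=\frac{g(B_u/\bar\lambda_u)}\Lambda,\qquad\bar Z_u=B_u/\bar\lambda_u.\tag{10}$$
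This system is invariant under $(u,B,\bar\lambda)\mapsto(c^2u,cB,c\bar\lambda)$. The variable $\theta=\ln\bar\lambda_u$ is strictly increasing. It tends to infinity because $g(B_u/\bar\lambda_u)\ge g(B_u/\bar\lambda_0)$ and $B$ is recurrent.

We have $d\bar Z=dB/\bar\lambda-\bar Z\,d\theta$ and $d\theta=g(\bar Z)\,du/(2\Lambda\bar\lambda^2)$. In the clock $\theta$, the process $\bar Z$ is therefore the diffusion
$$d\zeta=\sqrt{2\Lambda/g(\zeta)}\,d\beta-\zeta\,d\theta,$$
where $\beta$ is a Brownian motion. Its scale function and invariant probability density are
$$\varphi(z)=\int_0^ze^{(h(0)-h(x))/\Lambda}dx,\qquad\pi=\frac{ge^{h/\Lambda}}{J_M}.$$
In particular, it is positive recurrent.

Let $\zeta^*$ be its stationary version indexed by $\mathbb R$, and let $N(d\theta)$ be the semimartingale local time of $\zeta^*$ at zero. By the occupation formula, $N$ has intensity
$$\nu=2\Lambda\pi(0)/g(0)=2\Lambda e^{h(0)/\Lambda}/J_M.\tag{11}$$
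Recover real time by
$$U(\theta)=\int_{-\infty}^\theta\frac{2\Lambda e^{2x}}{g(\zeta_x^*)}\,dx.$$
This integral is almost surely finite. Indeed, $|\varphi(\zeta^*_\theta)|-N[0,\theta]$ is a local martingale and $|\varphi(z)|\ge|z|$, so $\mathbb P(\sup_{[0,1]}|\zeta^*|\ge z)\le C/z$. Also $\int_{-z}^z\pi/g\le Cz$. Taking $z=\sqrt x$ and using Markov's inequality gives
$$\mathbb P\Big(\int_0^1\frac{d\theta}{g(\zeta_\theta^*)}>x\Big)\le\frac C{\sqrt x}.$$
By Borel–Cantelli, the corresponding integral over $[-j,-j+1]$ is eventually at most $e^j$, which suffices.

Set $Z_u^*=\zeta^*_{U^{-1}(u)}$ for $u>0$. This process is continuous, and stationarity shows that $(Z_{cu}^*)_{u>0}$ has the same law for every $c>0$. From any time $U(\theta_0)$ onward, the pair $(e^\theta\zeta_\theta^*,e^\theta)$ follows (10) in real time.

Now start (10) from $(B_0,\bar\lambda_0)=(0,1)$. Independent copies of a positive recurrent one-dimensional diffusion meet almost surely, so we may couple $\zeta$ to agree eventually with $\zeta^*$. Then $\bar Z_u=Z^*_{u+D}$ for all large $u$, with a finite random shift $D$. By scaling and continuity, $\sup_{|x|\le\sqrt u}|Z^*_{u+x}-Z^*_u|\to0$ in probability. Hence
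$$\bar Z_u\Rightarrow Z_1^*\qquad\text{as }u\to\infty.\tag{12}$$

**Step 2: the tail.** Let $\Xi$ be a three-dimensional Bessel process started at zero. We use the following description of the excursion measure $\mathbf n$ of $|B|$, normalized by local time [11, Chapter XII]. For a stopping time $\tau>0$ and a functional $F\ge0$ of the path up to $\tau$,
$$\mathbf n(F;\ \text{lifetime}>\tau)=\mathbb E[F(\Xi)/\Xi_\tau;\ \tau<\infty].\tag{13}$$
Let $\hat\lambda$ solve (10) with $\Xi$ in place of $B$ and $\hat\lambda_0=1$. Define
$$\psi_z(r)=\mathbb E\big[\mathbf 1\{\Xi_r>z\hat\lambda_r\}/\Xi_r\big]\quad(r>0),\qquad\psi_z(r)=0\quad(r\le0).$$

The zeros of $\zeta^*$ are unbounded below, so real time 1 lies in an excursion beginning at some $U(\theta)$. Brownian local time there is $e^\theta N(d\theta)$. By (13) and scaling, the excursions from that point that survive to time 1 and give $|Z_1^*|>z$ have measure $e^{-\theta}\psi_z(e^{-2\theta}-A_\theta)$, where $A_\theta=e^{-2\theta}U(\theta)$. The compensation formula gives
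$$\mathbb P(|Z_1^*|>z)=\mathbb E\int\psi_z(e^{-2\theta}-A_\theta)\,N(d\theta).$$
The process $(A_\theta)$ and the measure $N$ are jointly stationary. Let $A\in[0,\infty)$ have the Palm distribution of $A_0$. Campbell's formula, followed by the substitution $e^{-2\theta}-A=z^2v$, gives
$$z\,\mathbb P(|Z_1^*|>z)=\frac\nu2\int_0^\infty z\psi_z(z^2v)\;\mathbb E\frac1{v+A/z^2}\,dv.\tag{14}$$

The Bessel density yields
$$p(x,v):=\mathbb E\frac{\mathbf 1\{\Xi_v>x\}}{\Xi_v}=\sqrt{\frac2{\pi v}}\,e^{-x^2/(2v)},\qquad\int_0^\infty p(x,v)\frac{dv}v=\frac2x.$$
Since $\hat\lambda\ge1$, we have $z\psi_z(z^2v)\le p(1,v)$.

The variable $\Xi_{z^2v}/z$ has the law of $\Xi_v$. As $z\to\infty$, it becomes independent of $\hat\lambda_\infty\in[1,\infty]$, because any fixed initial segment of the underlying Brownian motion contributes $o(1)$ to it. Thus $z\psi_z(z^2v)\to\mathbb E\,p(\hat\lambda_\infty,v)$. Dominated convergence in (14) gives
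$$z\,\mathbb P(|Z_1^*|>z)\to\nu\,\mathbb E[1/\hat\lambda_\infty].$$

To evaluate this mean, we count in two ways the excursions of $|\zeta^*|$ that reach $z$. Since $\varphi(\zeta^*)$ is a local martingale and $\varphi'(0)=1$, their rate per unit of $N$ is $1/\varphi(z)$. By (13), the rate is also $\mathbb E[1/(z\hat\lambda_{\tau_z});\tau_z<\infty]$, where $\tau_z$ is the first time that $\Xi=z\hat\lambda$. We have $\tau_z\to\infty$ as $z\to\infty$, and $\tau_z<\infty$ whenever $\hat\lambda_\infty<\infty$. Hence
$$\mathbb E[1/\hat\lambda_\infty]=\lim_{z\to\infty}z/\varphi(z)=e^{-h(0)/\Lambda}.$$
Together with (11), this proves
$$\mathbb P(|Z_1^*|>z)\sim\frac{2\Lambda}{J_M\,z}.\tag{15}$$

**Step 3: the discrete temperature has order $\sqrt t$.** Rescale the losses so that $\mathbb EX_1^2=1$, and put
$$Z_t=S_t/\lambda_t=\ln\big(w_1^{(t+1)}/w_2^{(t+1)}\big).$$
While $\lambda_t=0$, all cumulative losses agree, and we set $Z_t=0$.

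Finite second moments give $\max_{s\le t}r_s=o(\sqrt t)$ and $t^{-1}\sum_{s\le t}r_s^2\to\mathbb Er_1^2$ almost surely. By the rescaled form of (2), eventually $\lambda_t\le C_1\sqrt t$ for a deterministic $C_1$. Experts $m\ge3$ fall behind linearly, so their total weight is eventually at most $e^{-c\sqrt t}$. Therefore, almost surely,
$$v_s=g(Z_{s-1})X_s^2+e_s\quad\text{with}\quad\sum_s|e_s|<\infty,\tag{16}$$
$$2R_t=|S_t|-\sum_{s\le t}\tanh(Z_{s-1}/2)X_s+O(1).\tag{17}$$

We claim that
$$\lim_{a\downarrow0}\limsup_{t\to\infty}\mathbb P(\lambda_t\le a\sqrt t)=0.\tag{18}$$
On the event in question, the coefficients in (17) equal the predictable variables
$$\beta_s=\tanh\frac{S_{s-1}}{2\min\{\lambda_{s-1},a\sqrt t\}},$$
with $\beta_s=0$ if $S_{s-1}=0$. These satisfy $|\beta_s-\operatorname{sgn}S_{s-1}|\le2e^{-|S_{s-1}|/(a\sqrt t)}$. By orthogonality of martingale increments and the central limit theorem,
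$$\limsup_{t\to\infty}\frac1t\,\mathbb E\Big(\sum_{s\le t}(\beta_s-\operatorname{sgn}S_{s-1})X_s\Big)^2\le4\int_0^1\mathbb Ee^{-2|B_u|/a}\,du=O(a).$$
The same estimate allows $\operatorname{sgn}$ to be approximated by Lipschitz functions. Donsker's theorem and Tanaka's formula then give
$$t^{-1/2}\Big(|S_t|-\sum_{s\le t}\operatorname{sgn}(S_{s-1})X_s\Big)\Rightarrow\mathcal L,$$
where $\mathcal L$ is the Brownian local time at zero up to time 1. On the event in (18), however, (1) gives $R_t\le2\Lambda a\sqrt t$. Since $\mathcal L>0$ almost surely, (18) follows from (17).

**Step 4: convergence.** Fix $b\in(0,1/2)$, and let $\tau$ be the first $s>b^2t$ with $S_{s-1}S_s\le0$. By Donsker's theorem and the arcsine law, $\limsup_t\mathbb P(\tau>bt)=O(\sqrt b)$. Apply (18) at time $\lfloor b^2t\rfloor$. For some $a=a(b)>0$, the event
$$\Omega_t=\{\tau\le bt,\quad a\sqrt t\le\lambda_\tau\le C_1\sqrt{bt}\}$$
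then satisfies $\liminf_t\mathbb P(\Omega_t)\ge1-O(\sqrt b)$.

On $\Omega_t$ we have $|S_\tau|\le r_\tau=o(\sqrt t)$, and $r_s/\lambda_{s-1}=o(1)$ uniformly for $\tau<s\le t$. Lemma 3.1 and (16) give, uniformly in this range,
$$\Lambda(\lambda_s^2-\lambda_{s-1}^2)=(1+o(1))\big(g(S_{s-1}/\lambda_{s-1})X_s^2+e_s\big).$$

The increments after $\tau$ are independent of the past. Their rescaled walk converges to Brownian motion, and $t^{-1}\sum_{\tau<s\le\tau+ut}X_s^2\to u$ uniformly on $[0,1]$ in probability. The right side of (10) is Lipschitz for $\bar\lambda\ge a$. By Gronwall's inequality, every subsequential limit of the rescaled pair $(S,\lambda)/\sqrt t$ after $\tau$, given $\Omega_t$, solves (10). It starts from zero and the limit of $\lambda_\tau/\sqrt t$, and is driven by an independent Brownian motion.

By scaling, every subsequential limit of the law of $Z_t$ given $\Omega_t$ is therefore a mixture of the laws of $\bar Z_u$ started from $(0,1)$. The mixing variable $u$ is the limit of
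$$(t-\tau)/\lambda_\tau^2\ge1/(2C_1^2b).$$
Letting $b\downarrow0$ and using (12), we obtain $Z_t\Rightarrow Z_1^*$.

The weights of experts $m\ge3$ vanish, so the stated convergence holds with $W=1/(1+e^{-Z_1^*})$. The law of $Z_1^*$ is symmetric and depends only on $\Lambda$. Taking $z=\ln((1-\varepsilon)/\varepsilon)$ in (15) and halving gives the stated tail. ∎
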